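# Topic Models under Changes of Vocabulary: Identifiability from Face Ranks and Finite-Sample Analysis

Claude

*Autonomous unpublished manuscript*

**Abstract.** Text is almost always analyzed after some words have been removed. We ask whether the identified topics survive this step. Under volume minimization they need not. Unless every topic has a pure document, removing one word can make a wrong set of topics more compact than the true one, and the wrong factorization can even be sufficiently scattered. We give a condition on the mixing weights that survives both removing words and adding documents: the documents that avoid any $h\ge2$ of the $k$ topics should have rank at least $k+2-2h$. This condition identifies the topics, and no weaker system of lower bounds on these ranks does. It needs no pure documents when $k\ge4$, and sparse random corpora satisfy it essentially as soon as every topic has appeared. A variant covers an unknown number of linearly dependent topics. We also construct an estimator with error of order $\sqrt{\log d/n}$ from $d$ documents of $n$ words.

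**Keywords:** Topic models, Identifiability, Stop words, Sufficiently scattered, Volume minimization, Finite-sample analysis.

## 1 Introduction

A topic model for $d$ documents on $V$ words is a factorization
$$\mathbf U_{V\times d}=\mathbf C_{V\times k}\mathbf W_{k\times d}$$
into column-stochastic matrices. The columns of $\mathbf C$ are the topics, and column $\mathbf w_i$ of $\mathbf W$ holds the mixing weights of document $i$. Many simplices $\operatorname{Conv}(\mathbf C)$ enclose the same documents, so a further principle is needed to select one. Chen et al. (2021) select the simplex of least volume. They show that it is the true one when $\mathbf W$ is *sufficiently scattered* (SS), and they apply the method to corpora from which stop words and rare words have been removed.

That removal changes the geometry. Suppose each occurrence of word $v$ is kept independently with probability $p_v$. We call this an *edit*; a stop list is the case $p_v\in\{0,1\}$. Let $\boldsymbol\lambda=\mathbf C^T\mathbf p$ be the vector of retained topic masses, assumed positive. The edited corpus follows the topic model
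$$\mathbf C^{\mathbf p}=\operatorname{diag}(\mathbf p)\,\mathbf C\operatorname{diag}(\boldsymbol\lambda)^{-1},\qquad \mathbf w_i^{\boldsymbol\lambda}=\frac{\operatorname{diag}(\boldsymbol\lambda)\mathbf w_i}{\boldsymbol\lambda^T\mathbf w_i}.\tag{1}$$
The new topics are the old ones conditioned on retention. The *reweighting* $\mathbf W\mapsto\mathbf W^{\boldsymbol\lambda}$, however, is a projective map, and projective maps do not preserve ratios of volumes.

We address two questions.

1. *Identifiability.* Does volume minimization return the same topics after an edit? If not, which conditions on $\mathbf W$ identify the topics whatever vocabulary is used? Like separability and SS, such a condition should also remain true when documents are added.
2. *Finite-sample error.* Under such a condition, how accurately can the topics be estimated from word counts?

### 1.1 Related Work

#### 1.1.1 The Separability Condition

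The matrix $\mathbf W$ is *separable* if every topic has a pure document (Donoho and Stodden, 2004). Separability survives edits and added documents, but it is restrictive. Its counterpart for $\mathbf C$ is the anchor word assumption (Arora et al., 2012), which an edit can destroy. We do not assume that $\mathbf C$ has any zeros.

#### 1.1.2 Volume Minimization

The SS condition was developed by Huang et al. (2014). Fu et al. (2015) and Lin et al. (2015) showed that conditions of this kind make the minimum-volume simplex correct. Chen et al. (2021) connected volume minimization to an integrated likelihood, and Barbarino et al. (2025) proved its robustness to bounded noise. These results work with a fixed scale for each topic. Fu et al. (2017) proposed a different normalization, which we discuss in Remark 2.1.

#### 1.1.3 Conditions on Faces

Ge and Zou (2015) and Abdolali and Gillis (2021) are closest to our work. Both recover the simplex from documents lying on its faces. Ge and Zou require the remaining documents to be in general position. Abdolali and Gillis require every false facet of the data hull to carry fewer points than every true one. Either hypothesis can be destroyed by adding documents. Ours asks only that certain documents exist.

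The dimension count in our uniqueness proof is in the spirit of the uniqueness of triangulations without small interior faces (McMullen, 2004).

### 1.2 Summary of Our Contribution

First, we show that separability is the only property of $\mathbf W$ that protects volume minimization against all edits (Theorem 1).

Our second and main contribution is the *face-rank condition*. It survives edits and added documents, it identifies the topics, and it is the weakest identifying condition that can be written as lower bounds on face ranks (Theorem 2). For $k=3$ it reduces to separability, and no condition with these properties can do better. For every $k\ge4$ it allows corpora without any pure document.

Third, we find the sharp threshold for the condition in sparse random corpora (Theorem 5). We also extend it to linearly dependent topics, which an edit can create (Theorem 6).

Finally, we give an estimator whose error is linear in the noise level (Theorem 8).

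### 1.3 Notation and Organization

Throughout, $k\ge3$, and topic and weight matrices are column-stochastic. We write $[k]=\{1,\dots,k\}$, $\mathbf e_f$ for the coordinate vectors, $\mathbf 1$ for the all-ones vector, and $\mathbb R^S$ for the vectors supported in $S$. The norm $\|\cdot\|$ is Euclidean for vectors and spectral for matrices. For a matrix with at least as many rows as columns, $\sigma_{\min}$ is the smallest singular value, possibly zero. Topic matrices are compared by
$$\mathcal D(\mathbf C,\bar{\mathbf C})=\min_{\boldsymbol\Pi}\|\bar{\mathbf C}-\mathbf C\boldsymbol\Pi\|,$$
where $\boldsymbol\Pi$ ranges over permutation matrices.

Section 2 treats identifiability, Section 3 defines the estimator, and Section 4 bounds its error. Complete proofs are in the supplementary material.

## 2 Identifiability under Changes of Vocabulary

### 2.1 Volume Minimization Depends on the Vocabulary

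Let $\mathcal K=\{\mathbf x:\|\mathbf x\|\le\mathbf 1^T\mathbf x\}$. The matrix $\mathbf W$ is SS if its dual cone $\{\mathbf x:\mathbf x^T\mathbf W\ge0\}$ lies in $\mathcal K$ and meets the boundary of $\mathcal K$ only along the coordinate axes. If $\mathbf W$ is SS and $\mathbf C$ has rank $k$, then every essentially different $k$-topic factorization has strictly larger volume (Chen et al., 2021, Theorem 2).

A separable matrix remains separable, and hence SS, under every reweighting. For all other weight matrices, a single word can make volume minimization fail.

**Theorem 1.** *Suppose $\mathbf W$ is not separable, and let $\mathbf C^0$ be any positive $V\times k$ topic matrix of rank $k$. There is a positive topic matrix $\mathbf C$ of rank $k$ on $V+1$ words with the following property. Deleting the last word turns $(\mathbf C,\mathbf W)$ into $(\mathbf C^0,\mathbf W^{\boldsymbol\lambda})$, and the edited corpus has a $k$-topic factorization of smaller volume than $\operatorname{Conv}(\mathbf C^0)$.*

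Checking the SS condition on the fitted weights need not reveal the failure.

**Example 1.** Let $k=3$, $\mathbf C^0=\frac16\mathbf 1\mathbf 1^T+\frac12\mathbf I$ and $\boldsymbol\lambda=\frac18(1,1,7)^T$. Form $\mathbf C$ by appending the row $(\mathbf 1-\boldsymbol\lambda)^T$ to $\mathbf C^0\operatorname{diag}(\boldsymbol\lambda)$. Put
$$\mathbf W=\begin{pmatrix}0&0&\frac34&\frac34\\1&0&\frac14&0\\0&1&0&\frac14\end{pmatrix},\quad
\bar{\mathbf W}=\begin{pmatrix}0&0&1&\frac25\\1&\frac17&0&0\\0&\frac67&0&\frac35\end{pmatrix},\quad
\mathbf A=\begin{pmatrix}\frac34&0&0\\ \frac14&1&-\frac16\\0&0&\frac76\end{pmatrix}.$$
Then $\mathbf W^{\boldsymbol\lambda}=\mathbf A\bar{\mathbf W}$, the matrix $\mathbf C^0\mathbf A$ is positive, and $\det\mathbf A=7/8$.

The dual cones of $\mathbf W$ and $\bar{\mathbf W}$ are generated by $\mathbf e_1,\mathbf e_2,\mathbf e_3$ together with $(-1,3,3)^T$ and $(3,12,-2)^T$, respectively. Both extra vectors are interior to $\mathcal K$, because $19<5^2$ and $157<13^2$. Hence both matrices are SS. Volume minimization returns the true topics $\mathbf C$ before the fourth word is deleted, and the wrong topics $\mathbf C^0\mathbf A$ afterwards.

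**Remark 2.1** (SS is tied to a normalization). Scaling columns does not affect SS. Example 1 therefore gives one nonnegative matrix with two SS factorizations that are not related by scaling and permutation. In particular, the normalization of the true factor used in the proof of Fu et al. (2017, Theorem 1) must be read as a hypothesis of that theorem.

### 2.2 The Face-Rank Condition

A document *avoids* $H\subseteq[k]$ if its weights vanish on $H$. The *face rank* $\rho_{\mathbf W}(H)$ is the rank of the columns of $\mathbf W$ that avoid $H$, and is zero if there are none. It is always at most $k-|H|$, and separability means that equality holds for every $H$. We allow each excluded topic after the second to cost two dimensions instead of one.

**Definition 1** (FR Condition). A matrix $\mathbf W$ satisfies the **face-rank condition** if
$$\rho_{\mathbf W}(H)\ge k+2-2|H|\qquad\text{for all }H\subseteq[k]\text{ with }|H|\ge2.\tag{FR}$$

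Reweighting multiplies the rows and columns of $\mathbf W$ by positive numbers, so it leaves every face rank unchanged. Adding documents can only increase face ranks. Thus FR survives both operations.

**Theorem 2.**

*(i) Suppose $\mathbf C\mathbf W=\bar{\mathbf C}\bar{\mathbf W}$ are $k$-topic factorizations and $\mathbf C$ has rank $k$. If $\mathbf W$ and $\bar{\mathbf W}$ both satisfy FR, then $\mathcal D(\mathbf C,\bar{\mathbf C})=0$.*

*(ii) Suppose $\mathbf W^0$ violates FR. Then there is a corpus with two factorizations $\mathbf C\mathbf W=\bar{\mathbf C}\bar{\mathbf W}$, with positive topic matrices of rank $k$, such that $\mathcal D(\mathbf C,\bar{\mathbf C})>0$ and*
$$\rho_{\mathbf W}(H)=\rho_{\bar{\mathbf W}}(H)\ge\rho_{\mathbf W^0}(H)\qquad\text{for every }H\subseteq[k].$$

By part (i), if $\mathbf W$ satisfies FR, then $(\mathbf C^{\mathbf p},\mathbf W^{\boldsymbol\lambda})$ is the only FR factorization of the edited corpus, for every edit that keeps the topics linearly independent. By part (ii), any system of lower bounds on face ranks that guarantees uniqueness must imply FR.

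The idea of (i) is to examine a facet of the convex hull of the two competing simplices. That facet is spanned by one face of each simplex, and the documents on it lie in both faces. FR forces these faces to overlap so much that they can span a hyperplane only if each is already a facet.

For $k=3$, FR is exactly separability. This cannot be improved, even by conditions that do not involve ranks.

**Proposition 3.** *Let $\mathcal W$ be a class of three-row weight matrices that is closed under reweighting, permuting rows or columns, and appending columns. If $\mathcal W$ contains a non-separable matrix, then $\mathbf C\mathbf W=\bar{\mathbf C}\bar{\mathbf W}$ for some $\mathbf W,\bar{\mathbf W}\in\mathcal W$ and positive rank-three topic matrices with $\mathcal D(\mathbf C,\bar{\mathbf C})>0$.*

### 2.3 Corpora That Satisfy the Condition

**Proposition 4.** *Each of the following implies FR.*

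*(i) For some $1\le m<k/2$, every set of $m$ topics is the support of some document.*

*(ii) For some $1\le s\le k/2$ and every set $S$ of $s$ topics, the documents supported in $S$ span $\mathbb R^S$.*

For $k\ge5$, one document on each pair of topics is therefore enough, whatever its proportions. For $k=4$, two distinct documents on each pair are enough. By comparison, the pairwise condition of Chen et al. (2021, Proposition 5) uses documents that put weight above $1-1/k$ on a single topic.

**Remark 2.2** (Comparison with SS). Neither condition implies the other. The matrix $\mathbf W$ in Example 1 is SS but not FR. If Theorem 1 is applied to a non-separable FR matrix, the resulting $\mathbf W^{\boldsymbol\lambda}$ is FR but not SS.

FR can also hold when most pairs of topics never occur together.

**Theorem 5.** *Fix $m\ge2$ and $\eta\in(0,1)$. Let the supports of the documents be independent uniform $m$-subsets of $[k]$. Given the supports, let the weight vectors be independent, with arbitrary densities on the corresponding faces. As $k\to\infty$, the following hold with probability tending to one.*

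*(i) If $d\ge(1+\eta)\frac km\log k$, then $\mathbf W$ satisfies FR.*

*(ii) If $d\le(1-\eta)\frac km\log k$, then some topic appears in no document.*

The densities may be arbitrarily unbalanced, and arbitrary documents may be added in (i). In regime (ii), no method can identify all the topics.

### 2.4 Linearly Dependent Topics

A severe edit can leave $r=\operatorname{rank}(\mathbf C)$ below $k$. The $(k-1)$-dimensional volume of $\operatorname{Conv}(\mathbf C)$ is then zero, but face ranks remain informative.

Call $(\mathbf C,\mathbf W)$ *facet-wise FR* if:

- $r\ge4$, and the columns of $\mathbf C$ are the distinct vertices of a polytope whose facets are simplices;
- on each facet, the weights of the documents lying there satisfy FR with respect to the $r-1$ topics of that facet.

The facets are automatically simplices when every $r$ topics are linearly independent.

**Theorem 6.** *Two facet-wise FR factorizations of the same corpus have the same number of topics, and the same topics up to permutation.*

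By Proposition 4(ii), the second requirement holds whenever $r\ge5$ and every edge of the polytope carries two distinct documents. Thus arbitrarily many topics can be identifiable from a vocabulary of five words, without any pure document.

## 3 Maximum-Margin Estimation

We return to linearly independent topics. Given $(\mathbf C^0,\mathbf W^0)$, document $i$ consists of at least $n$ independent words drawn from $\mathbf C^0\mathbf w_i^0$. Let $\hat{\mathbf u}_i$ be its vector of word frequencies.

### 3.1 The Estimator

**Definition 2** (Margin). The **margin** of $\mathbf W$ is
$$\gamma(\mathbf W)=\min_{2\le|H|\le(k+1)/2}\ \max_J\ \sigma_{\min}(\mathbf W_J).$$
Here $J$ ranges over the sets of $k+2-2|H|$ documents that avoid $H$, $\mathbf W_J$ consists of their columns, and an empty maximum is zero.

FR holds exactly when $\gamma(\mathbf W)>0$. By Theorem 2, every essentially different $k$-topic factorization then has margin zero. The margin can therefore take the place of volume as the selection criterion.

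Fix $\alpha\in(0,1)$ and put $\epsilon_n=\big(1+\sqrt{\log(d/\alpha)}\big)/\sqrt n$. Define
$$(\hat{\mathbf C},\hat{\mathbf W})\in\operatorname*{argmax}_{\mathbf C,\mathbf W}\Big\{\gamma(\mathbf W):\ \max_i\|\mathbf C\mathbf w_i-\hat{\mathbf u}_i\|\le\epsilon_n\Big\}.\tag{2}$$
The feasible set is compact. The margin is upper semicontinuous, because avoiding $H$ is a closed condition. A maximizer therefore exists whenever the feasible set is nonempty.

### 3.2 Computation

We do not have an efficient algorithm for (2). In the noiseless setting of Proposition 4(ii), however, recovery takes polynomial time regardless of the other documents.

**Proposition 7.** *Fix $s$. Suppose $\mathbf C$ has rank $k$ and $\mathbf W$ satisfies the condition in Proposition 4(ii). Then $\mathbf C$ can be computed, up to permutation, from a rational $\mathbf U=\mathbf C\mathbf W$ in time polynomial in the input size.*

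## 4 Finite-Sample Error Analysis

### 4.1 Error Bound

**Assumptions.**

- (A1) $\sigma_{\min}(\mathbf C^0)\ge\sigma>0$.
- (A2) $\gamma(\mathbf W^0)\ge\gamma>0$.

**Theorem 8.** *There is a constant $K$, depending only on $k$ and $\gamma$, with the following property. Under (A1) and (A2), with probability at least $1-\alpha$, problem (2) is feasible and every solution satisfies*
$$\mathcal D(\hat{\mathbf C},\mathbf C^0)\le\frac K\sigma\cdot\frac{1+\sqrt{\log(d/\alpha)}}{\sqrt n}.$$

From (1),
$$\gamma(\mathbf W^{\boldsymbol\lambda})\ge\frac{\min_f\lambda_f}{\max_f\lambda_f}\,\gamma(\mathbf W).$$
Hence the theorem applies, conditionally on the retained document lengths, after any fixed edit that keeps the topics independent. The edit changes the constants, and the target is always the edited true topic matrix.

### 4.2 Comparison with Existing Results

The rate is of the same order as the bound $\sqrt{\log(n\vee d)/n}$ stated by Chen et al. (2021) under a perturbed SS condition, without the $\log n$ term. Our bound depends on the vocabulary only through $\sigma$, and it allows topics with zero entries.

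The proof uses only a bound $\epsilon$ on the error in each column, and gives an error of order $\epsilon$. It therefore also covers weights that are merely close to an FR matrix, once $\epsilon_n$ is enlarged by that discrepancy. For volume minimization under an expanded SS condition, the general bound of Barbarino et al. (2025) is of order $\sqrt\epsilon$. Their constants depend explicitly on $k$, whereas our $K$ comes from a compactness argument.

## 5 Discussion

The minimum-volume topics of a corpus depend on the vocabulary chosen by the analyst. Topics identified through face ranks do not, as long as they remain linearly independent. The price is sparsity, since FR requires documents that omit about half of the topics.

Three problems remain open: an explicit bound on $K$, an efficient algorithm under FR alone, and a finite-sample version of Theorem 6.

---

# Supplementary Material

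Section A proves the theorems. Section B proves two technical lemmas and the propositions.

## A Proofs of Main Theorems

### A.1 Proof of Theorem 1

Relabel the topics so that $\mathbf e_1$ is not a column of $\mathbf W$. For $\boldsymbol\lambda=(\tau,\frac12,\dots,\frac12)^T$, we have $w_{1i}^{\boldsymbol\lambda}\le2\tau w_{1i}/(1-w_{1i})$. Choose $\tau\in(0,1)$ so small that
$$w_{1i}^{\boldsymbol\lambda}\le1/k\quad\text{for all }i.\tag{A.1}$$
Form $\mathbf C$ by appending the row $(\mathbf 1-\boldsymbol\lambda)^T$ to $\mathbf C^0\operatorname{diag}(\boldsymbol\lambda)$. By (1), deleting the last word gives $(\mathbf C^0,\mathbf W^{\boldsymbol\lambda})$.

For $t\in(0,1)$, define $\mathbf B_t$ by
$$(\mathbf B_t\mathbf w)_1=(1+t(k-1))w_1,\qquad(\mathbf B_t\mathbf w)_f=(1-t)w_f+t\,\frac{\mathbf 1^T\mathbf w-kw_1}{k-1}\quad(f\ge2).$$
Summing coordinates gives $\mathbf 1^T\mathbf B_t=\mathbf 1^T$, and (A.1) gives $\mathbf B_t\mathbf W^{\boldsymbol\lambda}\ge0$. Since $\operatorname{tr}(\mathbf B_t-\mathbf I)=t$, we have $\det\mathbf B_t=1+t+O(t^2)$.

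For small $t$, the matrix $\mathbf C^0\mathbf B_t^{-1}$ is positive with unit column sums. Thus $(\mathbf C^0\mathbf B_t^{-1},\mathbf B_t\mathbf W^{\boldsymbol\lambda})$ factorizes the edited corpus. Its volume is that of $\operatorname{Conv}(\mathbf C^0)$ divided by $\det\mathbf B_t>1$. ∎

### A.2 Proof of Theorem 2

Under FR, the columns avoiding $\{f,g\}$ span $\mathbb R^{[k]\setminus\{f,g\}}$. Summing these subspaces over $g$, and then over $f$, and using $k\ge3$, we obtain
$$\rho_{\mathbf W}(H)=k-|H|\qquad\text{whenever }|H|\le2.\tag{A.2}$$
In particular, $\mathbf W$ has rank $k$.

**Lemma A.1.** *Suppose $\mathbf W=\mathbf A\bar{\mathbf W}$, where $\mathbf A$ is $k\times k$ with $\mathbf 1^T\mathbf A=\mathbf 1^T$. If $\mathbf W$ and $\bar{\mathbf W}$ satisfy FR, then $\mathbf A$ is a permutation matrix.*

*Proof.* By (A.2), $\mathbf A$ is invertible. Hence $T=\operatorname{Conv}(\mathbf I)$ and $\bar T=\operatorname{Conv}(\mathbf A)$ are $(k-1)$-dimensional simplices in the hyperplane $\mathbf 1^T\mathbf x=1$. Both contain every $\mathbf w_i$.

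Let $Q=\operatorname{Conv}(T\cup\bar T)$, and let $F$ be a facet of $Q$. The sets $G=F\cap T$ and $\bar G=F\cap\bar T$ are proper, possibly empty, faces of the two simplices, and $F=\operatorname{Conv}(G\cup\bar G)$. Let $H$ and $\bar H$ index the vertices omitted from $G$ and $\bar G$. Write $h=|H|\ge1$ and $\bar h=|\bar H|\ge1$.

The point $\mathbf w_i$ lies in $F$ if and only if $\mathbf w_i$ avoids $H$, and also if and only if $\bar{\mathbf w}_i$ avoids $\bar H$. These points therefore have rank
$$\rho=\rho_{\mathbf W}(H)=\rho_{\bar{\mathbf W}}(\bar H),$$
and they lie in $\operatorname{span}G\cap\operatorname{span}\bar G$. It follows that
$$k-1=\dim\operatorname{span}F\le(k-h)+(k-\bar h)-\rho,$$
that is,
$$\rho\le k+1-h-\bar h.\tag{A.3}$$

By symmetry, assume $h\le\bar h$. If $h\ge2$, then (A.3) gives $\rho\le k+1-2h$, contrary to FR. So $h=1$. Then $\rho=k-1$ by (A.2), and (A.3) forces $\bar h=1$.

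Every facet hyperplane of $Q$ is thus a facet hyperplane of both $T$ and $\bar T$. The polytope $Q$ has at least $k$ facets, while each simplex has exactly $k$. The two simplices therefore have the same facet hyperplanes, and hence the same vertices. ∎

*Proof of (i).* The common product has rank $k$, so $\mathbf C$ and $\bar{\mathbf C}$ have the same column space. Write $\bar{\mathbf C}=\mathbf C\mathbf A$. Then $\mathbf 1^T\mathbf A=\mathbf 1^T$ and $\mathbf W=\mathbf A\bar{\mathbf W}$, so Lemma A.1 applies.

*Proof of (ii).* Choose $H_0$ with $h=|H_0|\ge2$ and $\rho_{\mathbf W^0}(H_0)\le k+1-2h$.

*Step 1: An upper bound on the face ranks of $\mathbf W^0$.* Let $\mathcal L$ be the span of the columns avoiding $H_0$. Since $\dim\mathcal L\le k+1-2h$, there is a set $Z\subseteq[k]\setminus H_0$ of size $k+1-2h$ such that projection onto $\mathbb R^Z$ is injective on $\mathcal L$. Let $Y$ consist of the remaining $h-1$ topics.

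If $H\supseteq H_0$, the span of the columns avoiding $H$ projects injectively into $\mathbb R^{Z\setminus H}$. Consequently,
$$\rho_{\mathbf W^0}(H)\le\rho^*(H):=\begin{cases}|Z\setminus H|,&H\supseteq H_0,\\ k-|H|,&\text{otherwise.}\end{cases}$$

*Step 2: Two weight matrices with face ranks $\rho^*$.* Take one document for each pair $(a,b)\in[h]^2$ and one for each $z\in Z$. Let $\mathbf x_a$, $\mathbf y_b$ and $\boldsymbol\delta_z$ be the row vectors indicating the documents $(a,\cdot)$, $(\cdot,b)$ and $z$. Note that $\sum_a\mathbf x_a=\sum_b\mathbf y_b$.

Let $\mathbf M$ be the matrix with rows

- $2\mathbf x_1,\dots,2\mathbf x_{h-1},\mathbf x_h$ in the positions $H_0$;
- $\mathbf y_1,\dots,\mathbf y_{h-1}$ in the positions $Y$;
- $\boldsymbol\delta_z$ in each position $z\in Z$.

Define $\bar{\mathbf M}$ by exchanging $\mathbf x$ and $\mathbf y$. The two matrices have the same row space. They also have the same positive vector of column sums,
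$$\sum_{a<h}(\mathbf x_a+\mathbf y_a)+\sum_{a\le h}\mathbf x_a+\sum_z\boldsymbol\delta_z.$$
Divide the columns by these sums to obtain $\mathbf W$ and $\bar{\mathbf W}$.

If $H\supseteq H_0$, only the documents in $Z\setminus H$ avoid $H$ in $\mathbf W$. Suppose instead that some topic of $H_0$ lies outside $H$. The documents $(a,h)$ are pure, so every topic of $(H_0\cup Z)\setminus H$ has a pure document. Every topic of $Y\setminus H$ shares a two-topic document with a topic of $H_0\setminus H$. Together these documents span $\mathbb R^{[k]\setminus H}$. Hence $\rho_{\mathbf W}=\rho^*$, and by symmetry $\rho_{\bar{\mathbf W}}=\rho^*$.

*Step 3: The topic matrices.* The two weight matrices have rank $k$ and the same row space, so $\mathbf W=\mathbf A\bar{\mathbf W}$ with $\mathbf A$ invertible. Their unit column sums give $\mathbf 1^T\mathbf A=\mathbf 1^T$. No row of $\mathbf W$ has the support of $\mathbf y_h$, so $\mathbf A$ is not a permutation.

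For small $\tau>0$, the matrices
$$\mathbf C=\tfrac{1-\tau}k\mathbf 1\mathbf 1^T+\tau\mathbf I,\qquad\bar{\mathbf C}=\mathbf C\mathbf A=\tfrac{1-\tau}k\mathbf 1\mathbf 1^T+\tau\mathbf A\tag{A.4}$$
are positive, invertible and column-stochastic. They satisfy $\mathbf C\mathbf W=\bar{\mathbf C}\bar{\mathbf W}$ and $\mathcal D(\mathbf C,\bar{\mathbf C})>0$. ∎

### A.3 Proof of Theorem 5

For a binomial variable $X$ with mean $\mu$, we use the Chernoff bounds
$$\mathbb P(X\le a)\le e^{-\mu}(e\mu/a)^a\ \ (0<a\le\mu),\qquad\mathbb P(X\ge a)\le(e\mu/a)^a,\qquad\mathbb P(X\le\mu/2)\le e^{-\mu/8}.$$

*Proof of (i).* Since FR survives added documents, we may take $d=\lceil(1+\eta)\frac km\log k\rceil\le2k\log k$.

*Step 1: Reduction to counting.* Suppose some documents can be matched to distinct topics in their supports. The corresponding minor of $\mathbf W$ is a polynomial on a product of faces. It equals $\pm1$ when each document is pure in its matched topic, so it is nonzero almost surely.

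Let $N(I,H)$ be the number of documents that use some topic of $I$ and avoid $H$. The defect form of Hall's theorem now gives, almost surely,
$$\rho_{\mathbf W}(H)\ge k-|H|-\max_{I\subseteq[k]\setminus H}\big(|I|-N(I,H)\big).$$
If FR fails at $H$, then $|I|-N(I,H)\ge|H|-1\ge1$ for some $I$. It therefore suffices to prove that, with probability tending to one,
$$N(I,H)\ge|I|\quad\text{for all disjoint }I\ne\emptyset\text{ and }H\text{ with }|H|\le|I|+1.\tag{A.5}$$

*Step 2: Small sets $I$.* The number of documents using a given topic is binomial, with mean between $(1+\eta)\log k$ and $3\log k$ for large $k$. Choose $c\in(0,1)$ with $c\log(3e/c)<\eta/2$. The first Chernoff bound and a union bound show that, with probability at least $1-k^{-\eta/2}$, every topic is used at least $c\log k$ times.

For a set $S$ of $u$ topics, let $N_2(S)$ count the documents that use at least two topics of $S$. Its mean is at most $dm^2u^2/k^2\le2m^2u^2(\log k)/k$. Put $b=c/(6m)$, and choose $\delta\in(0,1)$ with $2em^2\delta/b\le e^{-2/b}$. For $1\le u\le\delta k$,
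$$\mathbb P\big(N_2(S)\ge bu\log k\big)\le\Big(\frac{2em^2u}{bk}\Big)^{bu\log k}\le k^{-2u}.$$
There are at most $k^u$ sets of size $u$. So with probability tending to one, none of these events occurs.

Now let $|I|\le\delta k/3$, so that $|I\cup H|\le3|I|\le\delta k$. At least $c|I|(\log k)/m$ documents use a topic of $I$. At most $N_2(I\cup H)\le3b|I|\log k$ of them also use a topic of $H$. For large $k$, this gives
$$N(I,H)\ge\frac c{2m}|I|\log k\ge|I|.$$

*Step 3: Large sets $I$.* Let $|I|>\delta k/3$. For large $k$, each document is supported inside $I$ with probability at least $(\delta/4)^m$. The number of such documents has mean at least $c'k\log k$ for a constant $c'>0$. It is below $k$ with probability at most $\exp(-c'k\log k/8)$.

A union bound over the at most $2^k$ sets $I$ shows that, with probability tending to one, each of them contains the supports of at least $k$ documents. These documents avoid every $H$ disjoint from $I$, which completes the proof of (A.5).

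*Proof of (ii).* Let $X$ be the number of unused topics. Then
$$\mathbb EX=k(1-m/k)^d\ge k^{\eta-o(1)}\to\infty.$$
Two given topics are both unused with probability
$$\Big(\frac{(k-m)(k-m-1)}{k(k-1)}\Big)^d\le(1-m/k)^{2d}.$$
Hence $\operatorname{Var}X\le\mathbb EX$, and Chebyshev's inequality gives $\mathbb P(X=0)\to0$. ∎

### A.4 Proof of Theorem 6

Let $T$ and $\bar T$ be the two topic polytopes. A document lies in a face exactly when its weights are supported on the vertices of that face. By (A.2), the documents on each facet span that facet. Both polytopes therefore have the same affine hull as the documents, and both topic matrices have rank $r=\operatorname{rank}(\mathbf U)$.

Let $F$ be a facet of $Q=\operatorname{Conv}(T\cup\bar T)$. Put $G=F\cap T$ and $\bar G=F\cap\bar T$, and write
$$h=r-\dim\operatorname{span}G,\qquad\bar h=r-\dim\operatorname{span}\bar G.$$
Let $\rho$ be the rank of the documents in $F$. As in (A.3), $\rho\le r+1-h-\bar h$.

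Assume $h\le\bar h$, so that $\rho\le r+1-2h$. The face $G$ is obtained from some facet of $T$ by omitting $h-1$ of its $r-1$ vertices.

- If $h=2$, then (A.2) on that facet gives $\rho=r-2>r+1-2h$.
- If $h\ge3$, then FR on that facet gives $\rho\ge r+3-2h>r+1-2h$.

Both cases are impossible, so $h=1$. Then $\rho=r-1$ and $\bar h=1$.

Thus $G$ and $\bar G$ are facets, and they give two FR factorizations of the documents in $F$. Theorem 2(i) yields $G=\bar G$, so $F=G\subseteq T\cap\bar T$. Since $Q$ is the convex hull of its facets, $Q\subseteq T\cap\bar T$. Hence $T=\bar T$. ∎

### A.5 Proof of Theorem 8

We use two lemmas, proved in Section B.

**Lemma A.2.** *If $\gamma(\mathbf W)\ge\gamma>0$, then every matrix $\mathbf L$ with $k$ columns satisfies $\|\mathbf L\|\le(k/\gamma)\max_i\|\mathbf L\mathbf w_i\|$.*

**Lemma A.3.** *For each $k$ and $\gamma>0$ there is a constant $K_0$ with the following property. For all $k\times d$ weight matrices $\mathbf W,\bar{\mathbf W}$ with margins at least $\gamma$, and all $\mathbf A$ with $\mathbf 1^T\mathbf A=\mathbf 1^T$,*
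$$\min_{\boldsymbol\Pi}\|\mathbf A-\boldsymbol\Pi\|\le K_0\max_i\|\mathbf w_i-\mathbf A\bar{\mathbf w}_i\|.$$

*Step 1: The truth is feasible.* Suppose document $i$ has $n_i\ge n$ words. Then $\mathbb E\|\hat{\mathbf u}_i-\mathbf C^0\mathbf w_i^0\|^2\le1/n_i$, and changing one word changes this norm by at most $\sqrt2/n_i$. The bounded differences inequality gives
$$\mathbb P\big(\|\hat{\mathbf u}_i-\mathbf C^0\mathbf w_i^0\|>n^{-1/2}+t\big)\le e^{-nt^2}.$$
By a union bound, $(\mathbf C^0,\mathbf W^0)$ is feasible for (2) with probability at least $1-\alpha$. On this event, $\gamma(\hat{\mathbf W})\ge\gamma$ and $\|\hat{\mathbf C}\hat{\mathbf w}_i-\mathbf C^0\mathbf w_i^0\|\le2\epsilon_n$ for all $i$.

*Step 2: The error bound.* Project the columns of $\hat{\mathbf C}$ orthogonally onto the affine hull of the columns of $\mathbf C^0$. This gives $\hat{\mathbf C}=\mathbf C^0\mathbf A+\mathbf R$ with $\mathbf 1^T\mathbf A=\mathbf 1^T$. The two terms on the right of
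$$\hat{\mathbf C}\hat{\mathbf w}_i-\mathbf C^0\mathbf w_i^0=\mathbf C^0(\mathbf A\hat{\mathbf w}_i-\mathbf w_i^0)+\mathbf R\hat{\mathbf w}_i$$
are orthogonal. Hence $\|\mathbf A\hat{\mathbf w}_i-\mathbf w_i^0\|\le2\epsilon_n/\sigma$ and $\|\mathbf R\hat{\mathbf w}_i\|\le2\epsilon_n$.

Since $\|\mathbf C^0\|\le\sqrt k$ and $\sigma\le1$, the two lemmas give
$$\mathcal D(\hat{\mathbf C},\mathbf C^0)\le\|\mathbf C^0\|\min_{\boldsymbol\Pi}\|\mathbf A-\boldsymbol\Pi\|+\|\mathbf R\|\le\Big(2\sqrt k\,K_0+\frac{2k}\gamma\Big)\frac{\epsilon_n}\sigma.\qquad∎$$

## B Proofs of Technical Lemmas and Propositions

### B.1 Proof of Lemma A.2

Given $f$, choose a two-element set $H$ that does not contain $f$. Some $k-2$ columns $\mathbf W_J$ form a basis of $\mathbb R^{[k]\setminus H}$ with $\sigma_{\min}(\mathbf W_J)\ge\gamma$. So $\mathbf e_f=\mathbf W_J\boldsymbol\beta$ with $\|\boldsymbol\beta\|_1\le\sqrt k/\gamma$.

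Each column of $\mathbf L$ therefore has norm at most $(\sqrt k/\gamma)\max_i\|\mathbf L\mathbf w_i\|$. Bounding the spectral norm by the Frobenius norm completes the proof. ∎

### B.2 Proof of Lemma A.3

Suppose no such constant exists. Then for each $t=1,2,\dots$ there is an admissible triple $(\mathbf W_t,\bar{\mathbf W}_t,\mathbf A_t)$ with
$$\Delta_t:=\min_{\boldsymbol\Pi}\|\mathbf A_t-\boldsymbol\Pi\|>t\,\eta_t,\qquad\eta_t:=\max_i\|\mathbf w_{t,i}-\mathbf A_t\bar{\mathbf w}_{t,i}\|.$$

*Step 1: Passing to a limit.* Lemma A.2 gives $\|\mathbf A_t\|\le(k/\gamma)(1+\eta_t)$. Thus $t\eta_t<1+(k/\gamma)(1+\eta_t)$. It follows that $\eta_t\to0$ and that $\mathbf A_t$ is bounded.

For each $H$ in Definition 2, choose maximizing sets $J_H$ for $\mathbf W_t$ and $\bar J_H$ for $\bar{\mathbf W}_t$. Discard from both matrices the columns that belong to none of these sets. At most $k2^{k+1}$ columns remain. Along a subsequence, the number of columns and all the index sets are constant, and the three matrices converge to limits with $\mathbf W=\mathbf A\bar{\mathbf W}$.

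The chosen columns keep their zeros and their singular value bounds in the limit. So $\mathbf W$ and $\bar{\mathbf W}$ satisfy FR, and $\mathbf A$ is a permutation by Lemma A.1. After relabeling the topics of $\bar{\mathbf W}_t$, we may assume that $\mathbf A=\mathbf I$ and $\bar{\mathbf W}=\mathbf W$. Then $\Delta_t=\|\mathbf A_t-\mathbf I\|$ for large $t$.

*Step 2: First-order inequalities.* Along a further subsequence, $(\mathbf A_t-\mathbf I)/\Delta_t\to\mathbf E$, where $\|\mathbf E\|=1$ and $\mathbf 1^T\mathbf E=0$. Since $\eta_t/\Delta_t\to0$,
$$(\mathbf w_{t,i}-\bar{\mathbf w}_{t,i})/\Delta_t\to\mathbf E\mathbf w_i.$$
Let $f\in H$. If $i\in J_H$, the $f$th entry of $\mathbf w_{t,i}$ is zero and that of $\bar{\mathbf w}_{t,i}$ is nonnegative. If $i\in\bar J_H$, the roles are exchanged. Therefore
$$(\mathbf E\mathbf w_i)_f\le0\quad(i\in J_H),\qquad(\mathbf E\mathbf w_i)_f\ge0\quad(i\in\bar J_H).\tag{B.1}$$

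*Step 3: $\mathbf E$ is diagonal.* Fix $f$, and put
$$X=\{g\ne f:E_{fg}>0\},\qquad Y=\{g\ne f:E_{fg}<0\}.$$
Suppose $X\cup Y\ne\emptyset$. Replacing $(\mathbf E,J)$ by $(-\mathbf E,\bar J)$ if necessary, assume $|X|\ge|Y|$.

If $Y\ne\emptyset$, take $H=\{f\}\cup Y$, which satisfies $2\le|H|\le(k+1)/2$. For $i\in J_H$, (B.1) reads $\sum_{g\in X}E_{fg}w_{gi}\le0$, so $\mathbf w_i$ also avoids $X$. The $k-2|Y|$ independent columns indexed by $J_H$ then lie in a space of dimension
$$k-1-|X|-|Y|<k-2|Y|,$$
which is impossible.

If $Y=\emptyset$, choose $g\in X$ and $l\notin\{f,g\}$, and take $H=\{f,l\}$. By (B.1), the $k-2$ independent columns indexed by $J_H$ vanish on $f$, $l$ and $g$. This is again impossible.

So $\mathbf E$ is diagonal. Its column sums vanish, so $\mathbf E=0$, contradicting $\|\mathbf E\|=1$. ∎

### B.3 Proof of Proposition 3

By the reweighting that gave (A.1), the class contains a matrix $\mathbf W^0$ whose first row is at most $1/3$. Let
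$$\mathbf A=\begin{pmatrix}0&\frac12&0\\2&0&0\\-1&\frac12&1\end{pmatrix}.$$
Then $\mathbf A^2=\mathbf I$ and $\mathbf 1^T\mathbf A=\mathbf 1^T$. Every column $\mathbf w$ of $\mathbf W^0$ satisfies $w_2/2+w_3\ge1/3\ge w_1$, so $\mathbf A\mathbf W^0\ge0$.

The matrices $\mathbf W=(\mathbf W^0,\mathbf A\mathbf W^0)$ and $\bar{\mathbf W}=(\mathbf A\mathbf W^0,\mathbf W^0)$ both belong to the class, and $\mathbf W=\mathbf A\bar{\mathbf W}$. The topic matrices (A.4) complete the construction. ∎

### B.4 Proof of Proposition 4

Let $|H|\ge2$ and $S=[k]\setminus H$. FR asks that $\rho_{\mathbf W}(H)\ge2|S|+2-k$.

*(i)* The bound is trivial unless $|S|\ge(k-1)/2$, in which case $|S|\ge m$. Consider the vectors in $\mathbb R^S$ that are orthogonal to all documents avoiding $H$. They form a space of dimension $\nu=|S|-\rho_{\mathbf W}(H)$, and we must show that $\nu\le|H|-2$.

If $\nu\ge1$, this space contains a nonzero $\mathbf x$ with at least $\nu-1$ zeros in $S$. On each $m$-subset of $S$, the vector $\mathbf x$ is orthogonal to a strictly positive vector, so there it either vanishes or takes both signs. It follows that $\mathbf x$ takes both signs on $S$. It follows in turn that $\mathbf x$ has at most $m-1$ nonnegative entries and at most $m-1$ nonpositive entries in $S$. Adding the two counts gives
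$$|S|+\nu-1\le2m-2\le k-3,$$
so $\nu\le|H|-2$.

*(ii)* If $|S|\ge s$, then $S$ is a union of $s$-subsets, and $\rho_{\mathbf W}(H)=|S|\ge2|S|+2-k$. If $|S|<s$, then $2|S|+2-k\le0$. ∎

### B.5 Proof of Proposition 7

The matrices $\mathbf U$ and $\mathbf W$ have the same row space. For a set $J$ of $s$ documents, let $P_J$ be the cone of nonnegative vectors in this row space that vanish on $J$. Linear programming finds the span of $P_J$ and an irredundant set of inequalities for it. We can thus decide in polynomial time whether $P_J$ is a simplicial cone of dimension $k-s$, and if so compute its generators.

Suppose the documents in $J$ span $\mathbb R^S$ for some $s$-set $S$, and let $\mathbf x^T\mathbf W\in P_J$. Then $\mathbf x$ vanishes on $S$. For each $f\notin S$, the hypothesis provides a document that is supported in $S\cup\{f\}$ and uses $f$, so $x_f\ge0$. Thus $P_J$ is generated by the rows of $\mathbf W$ outside $S$.

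Now run through all pairs $(J,J')$ whose cones are simplicial of dimension $k-s$.

1. Pool the generators of the two cones, merging proportional ones.
2. Continue only if there are exactly $k$ of them, they are independent, and $\mathbf 1^T$ is a positive combination of them.
3. Rescale them to sum to $\mathbf 1^T$, and use them as the rows of a weight matrix $\bar{\mathbf W}$.
4. Accept $\bar{\mathbf W}$ if it satisfies the condition in Proposition 4(ii). This takes $\binom ks$ rank computations.

There are at most $d^{2s}$ pairs. Since $s\le k/2$, there are two disjoint $s$-sets of topics, so some pair produces $\mathbf W$ up to row order and is accepted. By Proposition 4 and Lemma A.1, every accepted $\bar{\mathbf W}$ is a row permutation of $\mathbf W$. Solving $\bar{\mathbf C}\bar{\mathbf W}=\mathbf U$ then gives the topics. ∎
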